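\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}

\newcommand{\U}{\mathcal{U}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\define}{\mathit{define}}
\newcommand{\constrain}{\mathit{constrain}}
\newcommand{\Cond}{\mathit{cond}}
\newcommand{\Def}{\mathit{def}}
\newcommand{\Con}{\mathit{con}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}

\begin{document}

\title{Meets as Least Models in\\ Layered Fixed Point Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Filipiuk, Nielson and
  Nielson that the solutions of a stratified formula of Layered Fixed
  Point Logic, over any universe, form a Moore family. Lying
  lexicographically above a given interpretation can itself be
  expressed by stratified rules. Every meet is therefore a least
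  model, and one elementary construction shows both that meets exist
  and that they preserve solutions. The same construction yields their
  time bound for finite universes, assuming unit time table operations
  and storing co-inductive relations by their complements.
\end{abstract}

\section{Introduction}
Many static analyses are specified by logical formulae, the result of
the analysis being the best model of the formula. In Abstract
Interpretation \cite{cousot} the existence of a best model is usually
secured by showing that the models form a Moore family, that is, a
subset of a complete lattice closed under all meets.

Layered Fixed Point Logic (LFP), due to Filipiuk, Nielson and Nielson
\cite{lfp}, is a relative of stratified Datalog \cite{abw} and ALFP
\cite{alfp} in which each layer is either inductive or
co-inductive. The main theorem of \cite{lfp} says that the solutions
of a stratified formula form a Moore family under a lexicographic
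order. Its proof defines a candidate meet by recursion on the layers,
checks that it is a lower bound, checks that it is the greatest one,
and then shows by induction over six forms of clauses that it is a
solution. A companion result bounds the time needed to find the best
solution, by a separate construction that solves the layers in turn.

In this paper we show that solving the layers in turn is the only
construction needed. The key observation is that, for a fixed
interpretation $Z$, the condition $Z\sqsubseteq X$ is a set of
stratified rules about $X$, provided that rules may have infinite
bodies. Given a set $M$ of solutions, add these rules to the formula
for every lower bound $Z$ of $M$, and take the least model. It lies
below all of $M$, it lies above all lower bounds, and it is a
solution. Thus no formula for meets has to be found or verified. The
time bound follows by computing a least model directly on the
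instantiated formula, without the rewriting to Horn clauses and the
auxiliary layers of \cite{lfp}. No external result is used in the
proofs.

The other ingredients are classical. The least model of a stratified
program is the standard model of Apt, Blair and Walker \cite{abw}, or
the perfect model of Przymusinski \cite{prz}; for Datalog its
existence has been verified in Isabelle \cite{isabelle}. We write the
lexicographic order as in Lifschitz's prioritized circumscription
\cite{lifschitz}. Instantiation and complementation already occur in
the complexity proof of \cite{lfp}, and propagation with counters is
the technique of \cite{dg,cs,andersen}. Obtaining lattice operations
from extremal solutions of a restricted problem goes back to Tarski
\cite{tarski}. The closest general theory is that of fixed points in
lexicographically ordered lattices \cite{er,esik,ccr}. In particular,
\'Esik \cite{esik} derives completeness of the order and existence of
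least fixed points from a common theorem, by means of a representation
by inverse limits. What we add is the encoding of the order as rules
and the resulting proof, which we have not seen elsewhere.

Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:optimal}
presents the Moore family result and the time bound, and
Section~\ref{sec:conclusions} sums up. The appendices contain all
proofs.

\section{Syntax and Semantics}
\label{sec:logic}
We use the logic of \cite{lfp} without change. Fix a non-empty,
possibly infinite, universe $\U$. Let $x$ range over variables, and
let $f$ and $R$ range over finite sets of function and relation
symbols.

\begin{definition}
  An LFP formula is a sequence $cls=cl_1,\ldots,cl_s$ of layers, where
  \[
  \begin{array}{lcl}
    u &::=& x \mid f(\vec u)\\
    \Cond &::=& R(\vec x)\mid\neg R(\vec x)\mid\true\mid\false\mid
      \Cond\wedge\Cond\mid\Cond\vee\Cond\\
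      &\mid& \exists x:\Cond\mid\forall x:\Cond\\
    \Def &::=& \Cond\Rightarrow R(\vec u)\mid\forall x:\Def\mid
      \Def\wedge\Def\\
    \Con &::=& R(\vec u)\Rightarrow\Cond\mid\forall x:\Con\mid
      \Con\wedge\Con\\
    cl_i &::=& \define(\Def)\mid\constrain(\Con)
  \end{array}
  \]
\end{definition}

An implication in a $\define$ layer \emph{defines} the relation on its
right, and one in a $\constrain$ layer \emph{constrains} the relation
on its left. In both cases the layer \emph{asserts} that
relation. Inside a condition, $R(\vec x)$ is a \emph{positive query}
and $\neg R(\vec x)$ a \emph{negative query}.

\begin{definition}
  Let $\rank(R)$ be the index of the last layer asserting $R$, or $0$
  if there is none. The formula is stratified if no relation is
  asserted in two layers and, in each $cl_i$, positive queries have
  rank at most $i$ and negative queries have rank less than $i$.
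\end{definition}

An \emph{interpretation} $\varrho$ assigns a set
$\varrho(R)\subseteq\U^k$ to each relation symbol $R$ of arity $k$;
the set of all interpretations is $\Delta$. Given also values $\zeta$
for the function symbols and $\varsigma$ for the variables,
$(\varrho,\zeta,\varsigma)\models cls$ means that every layer is true
as a first-order formula. The keywords $\define$ and $\constrain$ do
not affect satisfaction; they determine which models are preferred.

From now on $cls$ is stratified, and we fix $\zeta_0$, $\varsigma_0$
and an interpretation $\varrho_0$ of the relations of rank $0$. A
\emph{solution} is a $\varrho\in\Delta$ such that
\[
(\varrho,\zeta_0,\varsigma_0)\models cls
\quad\text{and}\quad
\varrho(R)\supseteq\varrho_0(R)\text{ whenever }\rank(R)=0 .
\]

\section{Optimal Solutions}
\label{sec:optimal}
\paragraph{Moore Family.}
We begin with the property to be established and the order to which it
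refers.

\begin{definition}
  A subset $K$ of a complete lattice is a Moore family if
  $\bigsqcap M\in K$ for every $M\subseteq K$, including
  $M=\emptyset$.
\end{definition}

In the order of \cite{lfp}, $\varrho_1\sqsubseteq\varrho_2$ holds when
the two interpretations are equal, or when every $R$ of the first rank
at which they differ satisfies
\[
\varrho_1(R)\supseteq\varrho_2(R)\text{ if $R$ is constrained,}
\qquad
\varrho_1(R)\subseteq\varrho_2(R)\text{ otherwise.}
\]
We remove the case distinction by complementing. An \emph{atom} is a
pair $\langle R,\vec a\rangle$, with $\vec a$ a tuple over $\U$ of the
arity of $R$; its rank is that of $R$. Let $A$ be the set of
atoms. The \emph{code} of $\varrho$ is
\[
\{\langle R,\vec a\rangle\mid R\text{ not constrained},\
  \vec a\in\varrho(R)\}\ \cup\
\{\langle R,\vec a\rangle\mid R\text{ constrained},\
  \vec a\notin\varrho(R)\}.
\]
Coding is a bijection from $\Delta$ to the subsets of $A$, and we
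identify each interpretation with its code. Write $X_j$ and $X_{<j}$
for the sets of atoms in $X\subseteq A$ of rank $j$ and of rank below
$j$. Then
\begin{equation}\label{eq:order}
  X\sqsubseteq Y\quad\text{iff}\quad
  \text{for all $j$: } X_{<j}=Y_{<j}\text{ implies }X_j\subseteq Y_j ,
\end{equation}
since the implication can fail only at the first rank where $X$ and
$Y$ differ.

\begin{lemma}\label{lem:order}
  The relation $\sqsubseteq$ is a partial order on $\Delta$.
\end{lemma}
\begin{proof}
  Given in Appendix~\ref{app:order}.\qed
\end{proof}

We treat atoms as propositional variables, $p$ being true in $X$ when
$p\in X$.

\begin{definition}
  A rule of rank $j$ is an implication $\varphi\Rightarrow p$. Its
  head $p$ is an atom of rank $j$. Its body $\varphi$ is built from
  atoms of rank at most $j$ and negated atoms of rank less than $j$,
  using conjunctions and disjunctions over arbitrary index sets. A
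  program is any set of rules, and a model of it is a set
  $X\subseteq A$ satisfying them all.
\end{definition}

Here $\true$ is the empty conjunction and $\false$ the empty
disjunction. The body $\varphi$ of a rule of rank $j$ has the property
\begin{equation}\label{eq:mono}
  X_{<j}=Y_{<j},\quad X_j\subseteq Y_j,\quad X\models\varphi
  \qquad\text{imply}\qquad Y\models\varphi ,
\end{equation}
because the permitted literals have it, and conjunction and
disjunction preserve it.

\begin{lemma}\label{lem:least}
  Every program has a $\sqsubseteq$-least model $L$. For each $j$, the
  set $L_j$ is the intersection of all $S\subseteq A_j$ such that
  $L_{<j}\cup S$ satisfies the rules of rank $j$.
\end{lemma}
\begin{proof}
  Given in Appendix~\ref{app:least}.\qed
\end{proof}

Programs can express both the formula and the order.

\begin{lemma}\label{lem:programs}
  \begin{enumerate}[(a)]
  \item There is a program $P_{cls}$ whose models are exactly the
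    solutions.
  \item For every $Z\subseteq A$ there is a program $P_Z$ whose models
    are exactly the sets $X$ with $Z\sqsubseteq X$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Given in Appendix~\ref{app:programs}.\qed
\end{proof}

The main theorem, Proposition~1 of \cite{lfp}, now follows together
with the completeness of the lattice.

\begin{proposition}\label{prop:moore}
  For every stratified LFP formula, every universe $\U$ and all
  $\zeta_0$, $\varsigma_0$ and $\varrho_0$, the order
  $(\Delta,\sqsubseteq)$ is a complete lattice in which the solutions
  form a Moore family.
\end{proposition}
\begin{proof}
  Given in Appendix~\ref{app:moore}.\qed
\end{proof}

The meet of a set $M$ of solutions is the least model of $P_{cls}$
together with the programs $P_Z$ of all lower bounds $Z$ of $M$.

\begin{example}
  Consider $\define(\neg B\wedge\neg C\Rightarrow D)$, with nullary
  relations, and the solutions $\{B\}$ and $\{C\}$. Their intersection
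  is not a solution. Their lower bounds are $\emptyset$, whose program
  is empty, and $\{D\}$, whose program is the rule
  $\neg B\wedge\neg C\Rightarrow D$. The least model, and hence the
  meet, is $\{D\}$.
\end{example}

\paragraph{Complexity.}
The \emph{best solution} is the $\sqsubseteq$-least one. Carrying out
the construction of Lemma~\ref{lem:least} for $P_{cls}$ gives the
bound of \cite[Proposition~2]{lfp}. As there, hash table operations
take unit time; this includes looking up values of $\zeta_0$ and
$\varsigma_0$. Let $|\varrho_0|$ be the number of tuples in
$\varrho_0$, and let $|cl_i|$ and $k_i$ be the size and the quantifier
nesting depth of $cl_i$.

\begin{proposition}\label{prop:time}
  For a stratified LFP formula over a finite universe, and with unit
  time table operations, the code of the best solution can be computed
  in time
  \[
  \bigO\Bigl(|\varrho_0|+\sum_{1\le i\le s}|cl_i|\,|\U|^{k_i}\Bigr).
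  \]
  Membership in any relation is then decided by one lookup. Listing
  all tuples of all relations adds to the bound only a term linear in
  the length of that list.
\end{proposition}
\begin{proof}
  Given in Appendix~\ref{app:time}.\qed
\end{proof}

The statement in \cite{lfp} leaves the output format open. For
explicit lists the additional term cannot be avoided: the best
solution of
\[
\constrain(\forall x: R(x,x)\Rightarrow\false)
\]
has $|\U|^2-|\U|$ tuples, while the displayed bound is
$\bigO(|\U|)$. Proposition~\ref{prop:time} thus gives the bound always
for codes, and for explicit lists whenever the list itself fits within
it.

\section{Conclusions}
\label{sec:conclusions}
We have derived the Moore family theorem for stratified LFP formulae,
and the time bound over finite universes, from the existence of least
models of stratified programs. One usually obtains least models from
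closure under meets. Since the lexicographic order is expressible by
stratified rules, the argument can be run in the opposite direction,
and meets never have to be calculated.

\appendix

\section{Proof of Lemma \ref{lem:order}}\label{app:order}
\begin{proof}
  Reflexivity holds by definition. Suppose that
  $X\sqsubseteq Y\sqsubseteq Z$ are not all equal, and let $j$ be the
  first rank at which they do not all agree. By \eqref{eq:order},
  $X_j\subseteq Y_j\subseteq Z_j$, so $X_j\subsetneq Z_j$. Hence
  $X\sqsubseteq Z$, which gives transitivity, and $X\ne Z$, which
  gives antisymmetry.\qed
\end{proof}

\section{Proof of Lemma \ref{lem:least}}\label{app:least}
\begin{proof}
  Define $L_0,\ldots,L_s$ in turn. Given $L_{<j}$, call
  $S\subseteq A_j$ \emph{closed} if $L_{<j}\cup S$ satisfies the rules
  of rank $j$; for instance, $A_j$ is closed. Let $L_j$ be the
  intersection of the closed sets.

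  Let $\varphi\Rightarrow p$ be a rule of rank $j$ with
  $L\models\varphi$. For each closed $S\subseteq A_j$ we have
  $L_{<j}\cup S\models\varphi$ by \eqref{eq:mono}, and so $p\in
  S$. Hence $p\in L_j$, and $L$ is a model.

  Let $Y$ be any model. If $Y_{<j}=L_{<j}$, then $Y_j$ is closed,
  since rules of rank $j$ mention no atom of higher rank; hence
  $L_j\subseteq Y_j$. By \eqref{eq:order}, $L\sqsubseteq Y$.\qed
\end{proof}

\section{Proof of Lemma \ref{lem:programs}}\label{app:programs}
\begin{proof}
  (a) Expand the quantifiers into conjunctions and disjunctions over
  $\U$, and evaluate the terms using $\zeta_0$ and $\varsigma_0$. Each
  layer becomes a set of variable-free implications. In $\constrain$
  layers, replace $R(\vec a)\Rightarrow c$ by
  $\neg c\Rightarrow\neg R(\vec a)$. Now pass to codes: write each
  $R(\vec a)$ as $\neg\langle R,\vec a\rangle$ if $R$ is constrained
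  and as $\langle R,\vec a\rangle$ otherwise. Push negations down to
  the atoms, cancelling double ones. All these steps preserve meaning.

  The implications from $cl_i$ are now rules of rank $i$. Indeed,
  their heads are atoms of rank $i$. By stratification a query of rank
  $i$ was positive, and it has received no negation in a $\define$
  layer and exactly two in a $\constrain$ layer. All other queries
  have rank less than $i$. To obtain $P_{cls}$, add the rules
  $\true\Rightarrow\langle R,\vec a\rangle$ for $\rank(R)=0$ and
  $\vec a\in\varrho_0(R)$.

  (b) For every $j$ and every $p\in Z_j$, let $P_Z$ contain the rule
  \[
  \bigwedge_{q\in Z_{<j}}q\ \wedge
  \bigwedge_{q\in A_{<j}\setminus Z}\neg q
  \quad\Rightarrow\quad p .
  \]
  Its body holds in $X$ exactly when $Z_{<j}=X_{<j}$. By
  \eqref{eq:order}, these rules together say that
  $Z\sqsubseteq X$.\qed
\end{proof}

\section{Proof of Proposition \ref{prop:moore}}\label{app:moore}
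\begin{proof}
  Let $P$ be a program and $M$ any set of models of $P$. By
  Lemma~\ref{lem:least}, the program
  \[
  Q\;=\;P\ \cup\ \bigcup\{P_Z\mid Z\text{ is a lower bound of }M\}
  \]
  has a least model $L$. Every member of $M$ is a model of $Q$, so $L$
  is a lower bound of $M$. For every lower bound $Z$, the set $L$
  satisfies $P_Z$, so $Z\sqsubseteq L$. Hence $L=\bigsqcap M$, and $L$
  satisfies $P$.

  Taking $P=\emptyset$ shows that every subset of $\Delta$ has a meet,
  so $\Delta$ is a complete lattice. Taking $P=P_{cls}$ shows that the
  solutions form a Moore family.\qed
\end{proof}

\section{Proof of Proposition \ref{prop:time}}\label{app:time}
\begin{proof}
  We build the least model $L$ of $P_{cls}$ in a hash table. One scan
  of $cls$ finds the ranks and the constrained relations. The set
  $L_0$ consists of the facts of $\varrho_0$. It remains to compute
  $L_i$ from $L_{<i}$ in time $\bigO(n_i)$, where
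  $n_i=|cl_i|\,|\U|^{k_i}$.

  The translation in Appendix~\ref{app:programs} copies each symbol of
  $cl_i$ at most $|\U|^{k_i}$ times. A recursive traversal that
  carries the values of the variables and the parity of the negations
  therefore produces the rules of rank $i$ in time
  $\bigO(n_i)$. Replace each literal of lower rank by its value,
  $\true$ or $\false$, in $L_{<i}$.

  View the result as a graph of size $\bigO(n_i)$. It has a node for
  each occurrence of a conjunction or disjunction, empty ones
  included, and a single node, found by hashing, for each atom that
  occurs. The \emph{inputs} of a connective are its operands, counted
  with multiplicity. The inputs of an atom are the bodies of the rules
  with that head. As long as possible, mark a conjunction when all its
  inputs are marked, and any other node when some input is marked.

  This takes time $\bigO(n_i)$. Give each node a counter, initially
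  its number of inputs for a conjunction and $1$ otherwise. A node is
  marked and put on a worklist when its counter is first zero. When it
  is taken off, we decrement the counter at each place where it is an
  input. Each edge is thus used at most once.

  Let $S$ be the final set of marked atoms. Every marked node is true
  in $L$, by induction on the order of marking; for atoms this uses
  that $L$ satisfies the rules. Hence $S\subseteq L_i$. Conversely,
  every subformula of a body that is true in $L_{<i}\cup S$ is marked,
  by induction on the subformula. A rule with a true body therefore
  has a marked head. So $L_{<i}\cup S$ satisfies the rules of rank
  $i$, and $L_i\subseteq S$ by Lemma~\ref{lem:least}. Thus $S=L_i$,
  and summing over the layers gives the bound.

  Finally, the relations that are not constrained are already listed
  in $L$. To list a constrained relation $R$, run through all tuples
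  $\vec a$ of its arity and output those with
  $\langle R,\vec a\rangle\notin L$. Each tuple examined is charged
  either to the output or to an atom of $L$, whose construction has
  already been paid for.\qed
\end{proof}

\end{document}
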